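# On the Scope and Rate of Convergence of Regret Minimization Dynamics in Concave Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Even-Dar, Mansour and Nadav proved that in a socially concave game the average play of arbitrary no-external-regret procedures approaches Nash equilibrium. Their guarantee is unaffected by the players' private convex costs. We determine the best guarantee of this kind for every Lipschitz concave game. We attach to the game a modulus $A(r)$, and show that at average regret $r$ the worst-case Nash gap of the average play lies between $A(r)/8$ and $A(r)$ times a logarithmic factor. The logarithm cannot be removed. We also determine the worst-case error in the average utilities exactly. It follows that all no-regret dynamics converge under all convex costs if and only if the game has a property that we call Pareto concavity.

We apply these results to two families of games that are not socially concave. For Cournot competition with a concave quadratic price, we find the exact curvature of the costs that forces convergence. For proportional allocation with $\alpha$-fair valuations, we show that convergence is guaranteed exactly when $\alpha\le 2$.

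## 1 Introduction

A Nash equilibrium is a convincing prediction only if self-interested agents can be expected to find it. One way to support this expectation is to analyze a particular adjustment rule. A more robust way is to assume only that each agent does reasonably well in hindsight, and to show that this alone forces equilibrium. We follow the second approach and ask how far it reaches.

The usual measure of doing well is *external regret*, the amount by which the best fixed action would have outperformed the agent. Simple procedures keep it at $O(\sqrt t)$ after $t$ rounds [17]. Even-Dar, Mansour and Nadav [5] identified a class of games, the *socially concave* games, in which low regret suffices. Such a game comes with positive weights $\lambda_j$. Their main theorem states that if the regrets are at most $\mathcal R_j(t)$, then the average profile is an $\epsilon^t$-Nash equilibrium for $\epsilon^t=\sum_j\lambda_j\mathcal R_j(t)/(\lambda_{\min}t)$. A similar bound holds for the average utilities.

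Later work on arbitrary no-regret play has mostly treated particular classes. These include linear Cournot markets [14], multimarket oligopolies [9] and zero-sum polymatrix games [2]. Hart and Mas-Colell [10] connected strict social concavity with uniqueness of the coarse correlated equilibrium. Recently, Sandomirskiy and Wincelberg [16] characterized the finite games in which this equilibrium is unique, with extensions to continuous games. Uniqueness implies convergence of the averages, but it is not necessary, as zero-sum games show, and by itself it gives no rate. In the opposite direction, coarse correlation can improve on Nash equilibrium [13, 6], even in quadratic games with a concave potential [12]. Last-iterate rates are known for monotone games [8, 3], and Ghosh [7] studies continuous best response in socially concave games, but these results prescribe the players' rules.

In this work we remove the assumption of social concavity. Our starting point is that the theorem of [5] survives when each player is charged an arbitrary convex cost for her own action. Such costs are typically private, so this is a natural robustness to require. We ask, for an arbitrary concave game, what can be guaranteed for all procedures and all costs.

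The answer depends on one quantity. Given a distribution of play, a player's *gain* is her expected utility minus what she would get by always playing her own mean action. Let $A_i(r)$ be $r_i$ plus the largest gain of player $i$ when every player $j$ has gain at least $-r_j$. This definition involves neither costs, best responses nor equilibria. We prove that at average regrets $r$, the worst-case Nash gap of player $i$ is at least $A_i(r)/8$ and at most $A_i(r)$ times a logarithm. A second modulus gives the worst-case error in her average utility exactly. The bounds of [5] follow with the same constants.

At $r=0$ we obtain a necessary and sufficient condition for convergence: no distribution gives all players a nonnegative gain and some player a positive one. We call such games *Pareto concave*. The condition is analogous to column sufficiency in linear complementarity [4], a sign condition that also characterizes a property required under all linear perturbations. We further show that a bound linear in the regrets forces weights like those of [5] to exist, except that they may vary with the action profile. Varying weights yield our results for Cournot competition and resource allocation.

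Our converse statements concern a game together with its cost perturbations. A single game can converge for other reasons, such as strictly dominant actions, without being Pareto concave.

The main theorem (Theorem 3.1) and the Cournot results are proved in the text. The remaining proofs appear in the appendix.

## 2 Model

Throughout, $\Gamma=(N,(S_i)_{i\in N},(u_i)_{i\in N})$ is a *concave game* with $N=\{1,\dots,n\}$. By this we mean the following. Each $S_i$ is a compact convex subset of a Euclidean space, has more than one point, and has diameter at most $D$. Each $u_i$ is continuous on $S=\prod_jS_j$, and $u_i(\cdot,x_{-i})$ is concave and $L$-Lipschitz for every $x_{-i}$. We do not assume differentiability. A pure Nash equilibrium exists by Rosen's theorem [15].

A *cost profile* $c$ consists of convex Lipschitz functions $c_i:S_i\to\mathbb R$. It is *linear* if every $c_i$ is affine, with coefficients of either sign. The game $\Gamma^c$ has utilities $u_i^c(x)=u_i(x)-c_i(x_i)$, so $c=0$ gives $\Gamma$ itself. The *Nash gap* of player $i$ is
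$$\mathrm{gap}^c_i(x)=\max_{y\in S_i}u^c_i(y,x_{-i})-u^c_i(x).$$
A profile is an $\epsilon$-Nash equilibrium when all its gaps are at most $\epsilon$.

**Definition 2.1** ([5]). *A game is* socially concave *if (A1) $\sum_i\lambda_iu_i$ is concave on $S$ for some constants $\lambda_i>0$, and (A2) each $u_i$ is convex in $x_{-i}$.*

Both properties pass from $\Gamma$ to $\Gamma^c$.

All distributions in this paper are finitely supported distributions on $S$. The point mass at $x$ is denoted $\delta_x$.

**Definition 2.2.** *Let $\mu$ be a distribution with mean $m$. The* gain *and the* spillover *of player $i$ are*
$$a_i(\mu)=\mathbb E_\mu[u_i(x)-u_i(m_i,x_{-i})],\qquad e_i(\mu)=\mathbb E_\mu[u_i(m_i,x_{-i})]-u_i(m).$$
*For $r\in\mathbb R^n_+$ let $\mathcal M(r)=\{\mu: a_j(\mu)\ge -r_j\text{ for all }j\}$, and define*
$$A_i(r)=r_i+\max_{\mu\in\mathcal M(r)}a_i(\mu),\qquad B_i(r)=\max_{\mu\in\mathcal M(r)}\max\{a_i(\mu)+e_i(\mu),\ r_i-e_i(\mu)\}.$$
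*The game is* Pareto concave *if $A_i(0)=0$ for every $i$.*

Point masses have zero gains, so $A_i(r)\ge r_i$. Adding the two terms in the definition of $B_i$ shows that $A_i(r)\le 2B_i(r)$. For a single player, Pareto concavity is Jensen's inequality.

**Lemma 2.3.** *The maxima in Definition 2.2 are attained. As $r\to0$, we have $A_i(r)\to A_i(0)$ and $B_i(r)\to B_i(0)$.*

### External Regret and Distributions of Play

The regret of player $j$ under $\mu$ in $\Gamma^c$ is
$$\mathrm{reg}^c_j(\mu)=\max_{y\in S_j}\mathbb E_\mu[u_j^c(y,x_{-j})]-\mathbb E_\mu[u_j^c(x)].$$
We call the pair $(c,\mu)$ *$r$-admissible* if $\mathrm{reg}_j^c(\mu)\le r_j$ for all $j$. For $r=0$ this says that $\mu$ is a coarse correlated equilibrium of $\Gamma^c$.

Suppose that $\Gamma^c$ is played repeatedly, and that after round $t$ player $j$ observes $u^c_j(\cdot,x^t_{-j})$. Let $\mu^t$ be the empirical distribution of $x^1,\dots,x^t$. Let $\hat x^t$ be its mean, and let $\hat u^t_j=\mathbb E_{\mu^t}[u^c_j]$. The external regret of player $j$ is $t\cdot\mathrm{reg}^c_j(\mu^t)$. Thus regret bounds $\mathcal R_j(t)\ge0$ say exactly that $(c,\mu^t)$ is $r$-admissible for $r_j=\mathcal R_j(t)/t$. A procedure is *no-regret* if it guarantees $\mathcal R_j(t)=o(t)$ against all opponents.

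Conversely, every distribution is the limit of some play. This is a standard construction (cf. [11]).

**Lemma 2.4.** *For every pair $(c,\mu)$ there is a sequence of profiles along which the mean, the expected utilities and the regrets of $\mu^t$ are within $O(1/t)$ of those of $\mu$. If the pair is $0$-admissible, the sequence is generated by procedures that each guarantee regret $O(\sqrt t)$ against all opponents.*

## 3 Main Result

We show that $A_i$ and $B_i$ govern no-regret play in every concave game. Write $\log_2^+=\max\{0,\log_2\}$ and let
$$\Psi(s)=s\Big(5+2\log_2^+\frac{LD}{s}\Big),\qquad\Psi(0)=0.$$
This function is continuous and increasing on $[0,\infty)$.

**Theorem 3.1 (Main Theorem).** *Let $\Gamma$ be a concave game, $i\in N$ and $r\in\mathbb R^n_+$. Let $(c,\mu)$ be an $r$-admissible pair and let $m$ be the mean of $\mu$. Then:*

*(i) $\mathrm{gap}_i^c(m)\le\Psi(A_i(r))$. If $u_i$ is convex in $x_{-i}$, then also $\mathrm{gap}_i^c(m)\le r_i+a_i(\mu)+e_i(\mu)$.*

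*(ii) $|\mathbb E_\mu[u_i^c]-u_i^c(m)|\le B_i(r)$.*

*Conversely:*

*(iii) Some $r$-admissible pair with linear costs has $\mathrm{gap}_i^c(m)\ge A_i(r)/8$.*

*(iv) For every $\epsilon>0$, some $r$-admissible pair has $|\mathbb E_\mu[u_i^c]-u_i^c(m)|\ge B_i(r)-\epsilon$.*

*In particular, if the players of $\Gamma^c$ use procedures with regret bounds $\mathcal R_j(t)$, then at every time $t$, with $r_j=\mathcal R_j(t)/t$,*
$$\mathrm{gap}^c_i(\hat x^t)\le\Psi(A_i(r))\qquad\text{and}\qquad|\hat u_i^t-u_i^c(\hat x^t)|\le B_i(r).$$

*Proof.* Write $A=A_i(r)$. Steps I–III prove the upper bounds, and Steps IV–VI prove the converse.

**Step I:** *Low regret restricts the gains.* Let $J_j=\mathbb E_\mu[c_j(x_j)]-c_j(m_j)$. By switching to the fixed action $m_j$, player $j$ would change her expected utility in $\Gamma^c$ by $J_j-a_j(\mu)$. Jensen's inequality and admissibility give
$$0\le J_j\le a_j(\mu)+r_j.\tag{3.1}$$
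Hence $\mu\in\mathcal M(r)$. Put
$$\bar u=\mathbb E_\mu[u^c_i(x)],\qquad F(y)=\mathbb E_\mu[u_i^c(y,x_{-i})],\qquad f(y)=u_i^c(y,m_{-i}).$$
Since $\bar u=F(m_i)+a_i(\mu)-J_i$, every $y\in S_i$ satisfies
$$F(y)\le\bar u+r_i\le F(m_i)+A.\tag{3.2}$$
Moreover $\bar u-f(m_i)=a_i(\mu)+e_i(\mu)-J_i$, so by (3.1),
$$e_i(\mu)-r_i\le\bar u-u_i^c(m)\le a_i(\mu)+e_i(\mu).\tag{3.3}$$
This proves (ii). If $u_i$ is convex in $x_{-i}$ then, as in [5], $f(y)\le F(y)\le\bar u+r_i$. Together with (3.3), this proves the second claim of (i).

**Step II:** *Halving a deviation loses at most $2A$.* For $y\in S_i$ write $y'=(m_i+y)/2$, and consider
$$\mu_y=\tfrac12\mu+\tfrac12\delta_{(y,m_{-i})}.$$
Its mean is $(y',m_{-i})$. At the added atom every player $j\ne i$ plays her mean action. Therefore
$$a_j(\mu_y)=\tfrac12a_j(\mu)\ge-r_j\qquad(j\neq i).\tag{3.4}$$
It follows that $a_i(\mu_y)\le A-r_i$. Indeed, either $a_i(\mu_y)<0\le A-r_i$, or $\mu_y\in\mathcal M(r)$.

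Since $c_i$ is convex, the gain computed with $u_i$ is at least the gain computed with $u_i^c$. Using (3.2),
$$a_i(\mu_y)\ge\tfrac12\big(\bar u-F(y')\big)+\tfrac12\big(f(y)-f(y')\big)\ge-\tfrac12r_i+\tfrac12\big(f(y)-f(y')\big).$$
The two bounds on $a_i(\mu_y)$ give
$$f(y)-f(y')\le2A\qquad\text{for all }y\in S_i.\tag{3.5}$$

**Step III:** *Iterating.* Fix $y\in S_i$ and an integer $k\ge0$, and let $y_k=m_i+2^{-k}(y-m_i)$. Applying (3.5) $k$ times gives $f(y)-f(y_k)\le2kA$.

The cost cancels in $f-F$, so $f-F$ is $2L$-Lipschitz. By (3.2),
$$f(y_k)-f(m_i)\le F(y_k)-F(m_i)+2LD\,2^{-k}\le A+2LD\,2^{-k}.$$
Hence $\mathrm{gap}_i^c(m)\le(2k+1)A+2LD\,2^{-k}$. If $A=0$, let $k\to\infty$. Otherwise take $k=\lceil\log_2^+(LD/A)\rceil$, for which the bound is at most $(2k+3)A\le\Psi(A)$. This completes (i).

**Step IV:** *Supporting costs.* Let $\nu$ be any distribution, with mean $w$, and let $j\in N$. The function $G(y)=\mathbb E_\nu[u_j(y,x_{-j})]$ is concave and $L$-Lipschitz on $S_j$. It extends to the finite concave function $\max_{s\in S_j}(G(s)-L\|y-s\|)$ on the whole space. So it has a supergradient $q_j$ at $w_j$, even when $w_j$ is a boundary point.

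We call $y\mapsto\langle q_j,y\rangle$ a *supporting cost* of $j$ for $\nu$. Under this cost $w_j$ is a best fixed action, and the regret of $j$ is exactly $-a_j(\nu)$. Note that a player's regret does not depend on the costs of the others.

**Step V:** *Turning a gain into a gap.* Choose $\mu\in\mathcal M(r)$ with $a_i(\mu)=A-r_i$. Let $m$ be its mean, and let $q_i$ define a supporting cost of $i$ for $\mu$. Put
$$\begin{aligned}
U(y)&=\mathbb E_\mu[u_i(y,x_{-i})-u_i(m_i,x_{-i})]-\langle q_i,y-m_i\rangle,\\
V(y)&=u_i(y,m_{-i})-u_i(m)-\langle q_i,y-m_i\rangle.
\end{aligned}$$
Then $U\le0$, $V$ is concave, and $V(m_i)=0$. Let $V^*=\max V\ge0$. With supporting costs for all players, $\mu$ is $r$-admissible and the gap of $i$ equals $V^*$. We may therefore assume that $V^*<A$.

We use the following family of pairs. Let $z\in S_i$, and let $\ell$ be affine with $\ell(m_i)=0$. Take the distribution $\mu_z$ of Step II. Give player $i$ the cost $\langle q_i,\cdot\rangle-\ell$, and give every other player a supporting cost for $\mu_z$. By (3.4), each $j\ne i$ has regret at most $r_j$. Since $\mathbb E_\mu[\ell(x_i)]=0$, twice the regret of $i$ equals
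$$\max_y\,(U+V+2\ell)(y)-a_i(\mu)-V(z)-\ell(z).$$
As $U\le0$, the pair is $r$-admissible whenever
$$\max_y\,(V+2\ell)(y)\le A+V(z)+\ell(z).\tag{3.6}$$
With $z'=(m_i+z)/2$, the gap of $i$ at the mean of $\mu_z$ is
$$\max_y\,(V+\ell)(y)-(V+\ell)(z').\tag{3.7}$$

Fix $y_0\in S_i\setminus\{m_i\}$, and let $\ell_s(y)=s\langle y_0-m_i,y-m_i\rangle$. The value $\max(V+2\ell_s)$ is continuous in $s$. It equals $V^*<A$ at $s=0$ and tends to infinity with $s$. Hence it equals $A$ for some $\ell^*=\ell_s$. Let $y^*$ attain this maximum. Then
$$2\ell^*(y^*)=A-V(y^*)\ge A-V^*>0.$$
So some point $z$ of the segment $[m_i,y^*]$ has $2\ell^*(z)=A-V^*$. The concave function $V+2\ell^*$ is nonnegative at both ends of this segment, and therefore $V(z)\ge V^*-A$.

Now both $(z,0)$ and $(m_i,\ell^*)$ satisfy (3.6). By (3.7), the first choice has gap $V^*-V(z')$. The second has gap at least
$$V(z')+\ell^*(z')=V(z')+\tfrac14(A-V^*).$$
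The two gaps add up to at least $V^*+(A-V^*)/4\ge A/4$. One of them is at least $A/8$, which proves (iii).

**Step VI:** *The utility bound is exact.* Let $\mu\in\mathcal M(r)$ attain $B_i(r)$, and let $m$ be its mean. With supporting costs the pair is admissible, and $\mathbb E_\mu[u_i^c]-u_i^c(m)=a_i(\mu)+e_i(\mu)$. It remains to treat the case
$$B_i(r)=r_i-e_i(\mu)>a_i(\mu)+e_i(\mu).$$

If $a_i(\mu)+r_i=0$, the same pair has difference $e_i(\mu)-r_i$, and we are done. So assume $a_i(\mu)+r_i>0$.

If $x_i$ is constant under $\mu$, replace $\mu$ by $(1-\tau)\mu+\tau\delta_{(y,m_{-i})}$ for some $y\ne m_i$. This multiplies the other players' gains by $1-\tau$, and it changes $a_i$ and $e_i$ continuously in $\tau$. Taking $\tau>0$ small, we may thus assume that $\mu\in\mathcal M(r)$, that $x_i$ is not constant, and that $r_i-e_i(\mu)\ge B_i(r)-\epsilon$. We keep the name $m$ for the mean.

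Take supporting costs for $\mu$, and add to the cost of $i$ the term $\gamma\|y-m_i\|^2$, where
$$\gamma=\frac{a_i(\mu)+r_i}{\mathbb E_\mu\|x_i-m_i\|^2}\ge 0.$$
Then $m_i$ is still a best fixed action, and $J_i=a_i(\mu)+r_i$. The regret of $i$ is therefore $r_i$, and $\mathbb E_\mu[u_i^c]-u_i^c(m)=e_i(\mu)-r_i$. This proves (iv). $\square$

The first consequence identifies the largest class of concave games that is closed under adding linear costs and in which all no-regret dynamics converge on average.

**Corollary 3.2.** *For a concave game $\Gamma$ the following are equivalent.*

*(a) $\Gamma$ is Pareto concave.*

*(b) For every cost profile $c$ and all no-regret procedures, the distance from $\hat x^t$ to the set of Nash equilibria of $\Gamma^c$ tends to zero.*

*(c) Statement (b) holds for every linear cost profile.*

*Furthermore, $\hat u_i^t-u^c_i(\hat x^t)\to0$ for all players, all cost profiles and all no-regret procedures if and only if $B_i(0)=0$ for all $i$. This condition implies (a).*

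The second consequence explains the role of the weights in [5]. Call $\lambda\in\mathbb R^n_{>0}$ a *weight vector at* $z\in S$ if $\sum_j\lambda_ja_j(\mu)\le0$ for every $\mu$ with mean $z$. Taking expectations shows that it is enough to find a vector $q$ with
$$\sum_j\lambda_j\big(u_j(x)-u_j(z_j,x_{-j})\big)\le\langle q,x-z\rangle\qquad\text{for all }x\in S.$$

**Corollary 3.3.** *(a) If every $z\in S$ has a weight vector $\lambda(z)$, then $\Gamma$ is Pareto concave and*
$$A_i(r)\le\sup_{z\in S}\frac1{\lambda_i(z)}\sum_j\lambda_j(z)r_j.$$

*(b) Suppose that A2 holds. Let $(c,\mu)$ be $r$-admissible with mean $m$, and let $\lambda\in\mathbb R^n_{>0}$ satisfy $\sum_j\lambda_j(\mathbb E_\mu[u_j]-u_j(m))\le0$. Then $\mathrm{gap}_i^c(m)$ and $|\mathbb E_\mu[u^c_i]-u_i^c(m)|$ are both at most $\sum_j\lambda_jr_j/\lambda_i$.*

*(c) Conversely, suppose there is a constant $C$ such that, for all $\epsilon>0$ and all linear costs, the mean of every distribution with regrets at most $\epsilon$ is a $C\epsilon$-Nash equilibrium. Then every $z\in S$ has a weight vector with $\sum_j\lambda_j\le8Cn\lambda_{\min}$.*

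In a socially concave game, the weights of A1 satisfy the hypothesis of (b) for every $\mu$. Hence (b) contains both parts of [5, Theorem 3.1].

Outside the socially concave class, the gap need not be linear in the regrets. For example, let $S_1=S_2=[-1,1]$, $u_1=x_1x_2$ and $u_2=-x_2^2$. Then $a_1=\mathrm{Cov}(x_1,x_2)$ and $a_2=-\mathrm{Var}(x_2)$. For $r_2\le1$, the Cauchy–Schwarz inequality and the uniform distribution on $\pm(1,\sqrt{r_2})$ give $A_1(r)=r_1+\sqrt{r_2}$, while $A_2(r)=r_2$. So this game is Pareto concave, yet its worst-case gap is at least $\sqrt{r_2}/8$.

The logarithm in Theorem 3.1(i) is also needed, even when the weights are constant.

**Proposition 3.4.** *For every $\eta\in(0,1/4]$ there is a two-player concave game with scalar actions, analytic utilities and $L=D=1$, in which $A_1(\eta,\eta)\le2\eta$, but some distribution with regrets at most $\eta$ has $\mathrm{gap}^0_1(m)=\frac\eta4\ln\frac1\eta$.*

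## 4 Cournot Competition

In a Cournot market, firms choose quantities and the price falls with the total output. The analysis in [5] covers convex price functions whose total revenue is concave. If the price is strictly concave, then A2 fails whatever the costs are. We settle the quadratic case.

**Definition 4.1.** *A* quadratic Cournot competition *has $n\ge2$ firms, action sets $S_i=[0,Q]$, and price $p(X)=p_0-bX-kX^2$, where $X=\sum_jx_j$ and $b,k>0$. Firm $i$ earns $x_ip(X)-C_i(x_i)$, where $C_i$ is Lipschitz. The costs have* curvature $\gamma\ge 0$ *if each $C_i(y)-\gamma y^2/2$ is convex.*

Let $\Gamma_\gamma$ be the game with $C_i(y)=\gamma y^2/2$. It is concave, since $2p'+x_ip''-\gamma<0$. The competitions with curvature $\gamma$ are exactly the games $\Gamma_\gamma^c$.

**Lemma 4.2.** *Let $\mu$ have mean $z$. Put $h=x-z$, $H=\sum_jh_j$, $Z=\sum_jz_j$, $\beta=b+2kZ$ and $\lambda_i=1/(\beta+2kz_i)$. In $\Gamma_\gamma$,*
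$$a_i(\mu)=-\frac{\mathbb E[h_iH]}{\lambda_i}-k\,\mathbb E[h_iH^2]+\Big(kz_i-\frac\gamma2\Big)\mathbb E[h_i^2],\tag{4.1}$$
$$\sum_i\lambda_ia_i(\mu)\le-\frac12\mathbb E[H^2]+\sum_i\lambda_i\Big(kz_i-\frac\gamma2\Big)\mathbb E[h_i^2].\tag{4.2}$$

*Proof.* The difference between the revenues from $x_i$ and from $z_i$ is $h_ip(X)+z_i(p(X)-p(X-h_i))$. Here
$$p(X)=p(Z)-\beta H-kH^2,\qquad p(X)-p(X-h_i)=-\beta h_i-2kh_iH+kh_i^2.$$
Take expectations, use $\mathbb E[h_i]=0$, and subtract the extra cost $\gamma\mathbb E[h_i^2]/2$. This gives (4.1).

In the weighted sum, the first two terms of (4.1) contribute $-\mathbb E[H^2(1+k\sum_i\lambda_ih_i)]$. Since $h_i\ge-z_i$, we have $k\sum_i\lambda_ih_i\ge-kZ/\beta\ge-1/2$. This gives (4.2). $\square$

**Theorem 4.3.** *If the costs have curvature $\gamma\ge2kQ$ and the firms have regret bounds $\mathcal R_j(t)=o(t)$, then $\hat x^t$ is a $\Psi\big(2\sum_j\mathcal R_j(t)/t\big)$-Nash equilibrium, and each firm's average profit differs by $o(1)$ from its profit at $\hat x^t$.*

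*If $\gamma<2kQ$, there are costs with curvature $\gamma$ and no-regret procedures for which $\hat x^t$ converges to a profile that is not a Nash equilibrium.*

*Proof.* Let $\gamma\ge2kQ$. By (4.2), $\lambda$ is a weight vector at $z$. Also $\lambda_j/\lambda_i\le(\beta+2kZ)/\beta\le2$. Corollary 3.3(a) and Theorem 3.1(i) give the bound on the gap, with $L$ and $D$ taken from $\Gamma_\gamma$.

If $\mu\in\mathcal M(0)$, then (4.2) forces $(Q-z_i)\mathbb E[h_i^2]=0$ for every $i$. Since $z_i=Q$ also makes $x_i$ constant, $\mu$ is a point mass. Thus $B_i(0)=0$, and Corollary 3.2 gives the claim about profits.

Now let $\gamma<2kQ$. Choose $z$ with $z_1=z_2\in(\gamma/(2k),Q)$. Let $h=\pm(\delta,-\delta,0,\dots,0)$ with equal probabilities, for a small $\delta>0$. Then $H=0$, so (4.1) gives $a_1=a_2>0$ and $a_j=0$ for the other firms. Hence $A_1(0)>0$, and Theorem 3.1(iii) and Lemma 2.4 complete the proof. $\square$

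**Remark:** Consider any twice continuously differentiable price for which the game with zero costs is concave, and suppose $p''(Z)<0$ for some $Z\in(0,nQ)$. The same two-point distribution around $z_i=Z/n$ has
$$a_1=a_2=\frac Zn\Big(p(Z)-\frac{p(Z+\delta)+p(Z-\delta)}2\Big)>0,$$
and all other gains vanish. So convexity of the price, assumed in [5], is necessary for convergence under all convex costs.

## 5 Resource Allocation Games

In a resource allocation game, users bid for shares of a divisible good. Convergence of all no-regret dynamics was proved in [5] for linear valuations. Ben Mazziane et al. [1] treat logarithmic and some other valuations, when all users run gradient ascent or all run dual averaging. We allow nonlinear valuations together with arbitrary no-regret procedures.

**Definition 5.1.** *A* resource allocation game *has $n\ge2$ users with bids in $[b_{\min},1]$, where $0<b_{\min}<1$. For an exponent $\theta\in(0,1]$ and a reserve $\sigma\ge0$, the share and the utility of user $i$ are*
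$$M_i(x)=\frac{x_i^\theta}{\sigma+\sum_jx_j^\theta},\qquad u_i(x)=\varphi_i(M_i(x))-x_i.$$
*The valuation $\varphi_i$ is concave and continuously differentiable on $(0,1]$, with $\varphi_i'>0$. It is* $\alpha$-fair *if $\varphi_i'(d)=v_id^{-\alpha}$ for some $v_i>0$.*

These games are concave, because $M_i$ is concave in $x_i$. For $\sigma=0$ and $\alpha$-fair valuations with $\alpha>0$, no weights satisfy A1 (see Appendix C). Weights that depend on the average bids work instead.

**Theorem 5.2.** *Suppose that $d^{1+1/\theta}\varphi_i'(d)$ is nondecreasing in $d$ for every $i$. If the users have regret bounds $\mathcal R_j(t)$ and $d_j=M_j(\hat x^t)$, then the Nash gap of user $i$ at $\hat x^t$ and the difference $|\hat u_i^t-u_i(\hat x^t)|$ are both at most*
$$\sum_j\frac{\varphi_i'(d_i)}{\varphi_j'(d_j)}\cdot\frac{\mathcal R_j(t)}t.$$

The shares are bounded away from zero, so the ratios in this bound are bounded in $t$. The hypothesis allows each user her own $\alpha_i$-fair valuation with $0\le\alpha_i\le1+1/\theta$. For proportional allocation ($\theta=1$) this is the range $0\le\alpha_i\le2$, which includes linear and logarithmic valuations.

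### 5.1 Failure of convergence beyond the threshold

The exponent $1+1/\theta$ cannot be increased.

**Theorem 5.3.** *Let $\sigma=0$ and $\alpha>1+1/\theta$. Suppose that $\theta(\alpha-2)(n-1)/n>1-\theta$, which holds for all large $n$, and for all $n\ge2$ if $\theta=1$. Then there are identical $\alpha$-fair valuations and no-regret procedures for which $\hat x^t$ converges to a profile that is not a Nash equilibrium.*

## A Proofs from Section 2

*Proof of Lemma 2.3.* Let $\mu$ have mean $m$. Apply Carathéodory's theorem to the map
$$x\mapsto\big(x,\ (u_j(x))_j,\ (u_j(m_j,x_{-j}))_j\big).$$
Some distribution with at most $k=\dim S+2n+1$ atoms gives this map the same expectation as $\mu$ does. It has the same mean, and hence the same gains and spillovers.

We may therefore parametrize distributions by $k$ atoms and $k$ probabilities. This parameter set is compact, and the mean, the gains and the spillovers are continuous on it. The constraints defining $\mathcal M(r)$ cut out a nonempty closed subset, so the maxima are attained.

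Along any sequence $r\to0$, every limit point of the maximizers lies in $\mathcal M(0)$. Hence $\limsup A_i(r)\le A_i(0)$ and $\limsup B_i(r)\le B_i(0)$. Both functions are nondecreasing in $r$, which gives the limits. $\square$

*Proof of Lemma 2.4.* Let $\mu$ have atoms $\xi_1,\dots,\xi_k$ with probabilities $\pi_1,\dots,\pi_k$. Let $N_l(t)$ count the plays of $\xi_l$ in the first $t$ rounds. In round $t$, play an atom maximizing $t\pi_l-N_l(t-1)$. These numbers sum to $1$, so the largest is positive. By induction, $N_l(t)<t\pi_l+1$ for all $l$ and $t$. Since the counts sum to $t$, we get $|N_l(t)-t\pi_l|\le k$. The first claim follows because actions and utilities are bounded.

If the pair is $0$-admissible, the cumulative regrets along this sequence never exceed some constant $C$. Let each player follow her coordinate of the sequence until her own cumulative regret exceeds $C$. From then on she runs projected supergradient ascent with step sizes $1/\sqrt t$, restarting the clock. That procedure has regret $O(\sqrt t)$ for uniformly Lipschitz concave payoffs on a compact convex set [17].

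Her regret at the switch is at most $C+2\max|u_j^c|$, and regret is subadditive over consecutive time intervals. She therefore guarantees $O(\sqrt t)$ against all opponents. When all players use these procedures, nobody switches. $\square$

## B Proofs from Section 3

*Proof of Corollary 3.2.* Assume (a). Under no-regret play, $r\to0$. By Lemma 2.3 and Theorem 3.1(i), all gaps at $\hat x^t$ tend to zero. The gaps are continuous and $S$ is compact, so (b) follows. Clearly (b) implies (c).

If (a) fails, Theorem 3.1(iii) with $r=0$ gives linear costs and a coarse correlated equilibrium whose mean is not a Nash equilibrium. By Lemma 2.4, (c) fails.

The claim about utilities follows in the same way from parts (ii) and (iv) of Theorem 3.1. It implies (a) because $0\le A_i(0)\le2B_i(0)$. $\square$

*Proof of Corollary 3.3.* (a) Let $\mu\in\mathcal M(r)$ have mean $z$, and let $\lambda=\lambda(z)$. All the numbers $a_j(\mu)+r_j$ are nonnegative, so
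$$\lambda_i(a_i(\mu)+r_i)\le\sum_j\lambda_j(a_j(\mu)+r_j)\le\sum_j\lambda_jr_j.$$

(b) Let $w_j=a_j(\mu)+e_j(\mu)=\mathbb E_\mu[u_j]-u_j(m)$. By A2 we have $e_j(\mu)\ge0$, so (3.1) gives $w_j+r_j\ge0$. As in (a), it follows that $w_i+r_i\le\sum_j\lambda_jr_j/\lambda_i$. The second claim of Theorem 3.1(i) now bounds the gap. By (3.3), the utility difference lies in $[-r_i,w_i]$, which gives the other bound.

(c) Let $\kappa=8C$. By Theorem 3.1(iii), $A_i(\epsilon\mathbf 1)\le\kappa\epsilon$ for all $i$ and all $\epsilon>0$. In particular $\kappa\ge1$.

Fix $z$, and let $\mathcal K$ be the set of gain vectors of distributions with mean $z$. It is convex, because gains are affine in $\mu$ once the mean is fixed. It is compact by the proof of Lemma 2.3.

For $a\in\mathcal K$ put $\epsilon_0=\max\{0,-a_1,\dots,-a_n\}$. The corresponding distribution lies in $\mathcal M(\epsilon\mathbf 1)$ for all $\epsilon>\epsilon_0$, so $a_i\le(\kappa-1)\epsilon_0$. With $P=\{\beta\in\mathbb R_+^n:\sum_j\beta_j\le\kappa-1\}$, this reads
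$$\max_{a\in\mathcal K}\min_{\beta\in P}\big(a_i+\langle\beta,a\rangle\big)\le0.$$
By the minimax theorem, some $\beta^i\in P$ satisfies $a_i+\langle\beta^i,a\rangle\le0$ on all of $\mathcal K$. Summing over $i$ shows that $\lambda=\mathbf 1+\sum_i\beta^i$ is a weight vector at $z$. It has $\lambda_{\min}\ge1$ and $\sum_j\lambda_j\le n\kappa$. $\square$

*Proof of Proposition 3.4.* Let $w(y)=y(1-y)$ and $h(y)=-y\ln y-(1-y)\ln(1-y)$. Take
$$S_1=[\eta,1],\qquad S_2=[\eta,1-\eta],\qquad u_1=\eta\,w(x_2)\ln x_1,\qquad u_2=\eta\,h(x_2).$$
Each utility is concave and $1$-Lipschitz in the player's own action.

We first show that $(1,1)$ is a weight vector at every profile. For $p,q>0$ let $I(p,q)=p\ln(p/q)-p+q\ge0$. Let $\mathrm{kl}(y,v)=I(y,v)+I(1-y,1-v)$ be the binary relative entropy. Expanding the logarithms gives
$$2\,\mathrm{kl}(y,v)=I(y^2,v^2)+2I(w(y),w(v))+I((1-y)^2,(1-v)^2).$$
Hence $I(w(y),w(v))\le\mathrm{kl}(y,v)$. Also, for $s>0$ the inequality $\ln(sq/p)\le sq/p-1$ gives
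$$p\ln s\le q(s-1)+I(p,q).$$

Let $\mu$ have mean $z$. Apply the last inequality with $s=x_1/z_1$, $p=w(x_2)$ and $q=w(z_2)$. Since $\mathbb E[s]=1$,
$$a_1(\mu)=\eta\,\mathbb E[w(x_2)\ln s]\le\eta\,\mathbb E[\mathrm{kl}(x_2,z_2)].$$
On the other hand, $h(y)-h(v)=h'(v)(y-v)-\mathrm{kl}(y,v)$, so $a_2(\mu)=-\eta\,\mathbb E[\mathrm{kl}(x_2,z_2)]$. Thus $a_1+a_2\le0$, and Corollary 3.3(a) gives $A_1(\eta,\eta)\le2\eta$.

Now let $\mu$ be uniform on $(\eta,\eta)$ and $(\eta,1-\eta)$. The regrets are $\eta^2(1-\eta)\ln(1/\eta)\le\eta$ and $\eta(\ln2-h(\eta))\le\eta$. The mean is $(\eta,1/2)$, where the best response $x_1=1$ improves the utility of player 1 by $\frac\eta4\ln\frac1\eta$. $\square$

## C Proofs from Section 5

*Failure of A1.* Let $\sigma=0$, let the valuations be $\alpha$-fair with $\alpha>0$, and suppose that $G(x)=\sum_i\lambda_i\varphi_i(M_i(x))$ is concave for some positive $\lambda$. The function $G$ is constant along rays. So at interior points $\langle x,\nabla G\rangle=0$, and differentiating gives $(\nabla^2G)x=-\nabla G$.

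Hence $x^\top(\nabla^2G)x=0$. Since the Hessian is negative semidefinite, $(\nabla^2G)x=0$, and so $G$ is constant. But varying $x_1,x_2$ with $x_1^\theta+x_2^\theta$ fixed moves the share vector along a segment, on which $\sum_i\lambda_i\varphi_i(d_i)$ is strictly concave. This is a contradiction. $\square$

*Proof of Theorem 5.2.* We check the hypotheses of Corollary 3.3(b). Write $\varphi_i(M_i(x))=\psi_i(q_i(x))$, where
$$q_i(x)=\frac1{x_i}\Big(\sigma+\sum_jx_j^\theta\Big)^{1/\theta},\qquad\psi_i(q)=\varphi_i(q^{-\theta}).$$
For $\theta\in(0,1]$ the map $y\mapsto(\sum_ly_l^\theta)^{1/\theta}$ is concave on the nonnegative orthant. So $q_i$ is concave in $x_{-i}$.

With $d=q^{-\theta}$ we have $\psi_i'(q)=-\theta d^{1+1/\theta}\varphi_i'(d)$. This is negative and, by hypothesis, nondecreasing in $q$. Thus $\psi_i$ is convex and decreasing, and A2 holds.

Let $\mu$ have mean $m$, and set $\lambda_j=1/\varphi_j'(M_j(m))$. The payments are linear, and each $\varphi_j$ lies below its tangent at $M_j(m)$. Therefore
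$$\sum_j\lambda_j\big(\mathbb E_\mu[u_j]-u_j(m)\big)\le\mathbb E_\mu\Big[\sum_jM_j(x)\Big]-\sum_jM_j(m)\le0.$$
The last inequality holds because $\sum_jM_j(x)=1-\sigma/(\sigma+\sum_jx_j^\theta)$ is concave. Taking $\mu=\mu^t$ proves the theorem. $\square$

*Proof of Theorem 5.3.* Let all users have the valuation $-v\,d^{1-\alpha}$, where $v>0$ will be chosen below. Fix $\zeta\in(b_{\min},1)$. Under $\mu$, all users bid $s\zeta$, where $s=1\pm\delta$ with equal probabilities.

Let $f(s)=(1+(n-1)s^\theta)^{\alpha-1}$. A user who follows $\mu$ gets the share $1/n$, which is worth $-vf(1)$. If she bids $\zeta$ instead, her share is worth $-vf(s)$. Her gain is therefore $v\Delta$, where $\Delta=\mathbb E[f(s)]-f(1)$. By the assumption on $n$,
$$f''(1)=(\alpha-1)\,n^{\alpha-2}(n-1)\,\theta\Big(\theta(\alpha-2)\frac{n-1}n-(1-\theta)\Big)>0.$$
We can thus fix $\delta>0$ so small that the bids are feasible and $\Delta>0$.

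A fixed bid $y$ earns $vW(y)-y$ against $\mu$, where
$$W(y)=-\mathbb E\big[(1+(n-1)(s\zeta/y)^\theta)^{\alpha-1}\big].$$
The function $W$ is concave and $W'>0$. For $v_0=1/W'(\zeta)$ the best fixed bid is $\zeta$, so every user has regret $-v_0\Delta<0$. Regret is continuous in $v$, so $\mu$ is a coarse correlated equilibrium for all $v$ near $v_0$.

The mean $(\zeta,\dots,\zeta)$ is interior, and its first-order equilibrium condition holds for only one value of $v$. Choose any other $v$ near $v_0$ and apply Lemma 2.4. $\square$
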